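# Limits of topology preserving input pruning for neural gas architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hammer and Villmann propose to prune the inputs of a neural gas such that codebooks which are neighbors under the midpoint rule remain neighbors. We determine how far this can go if inputs are kept or deleted, but not rescaled. For $K$ codebooks with integer entries between $-Q$ and $Q$, the worst case number of inputs which must be kept is $(KQ^2)^{(1/2+o(1))K^2}$ as $K\to\infty$. Thus three values per input can force $K^{(1/2+o(1))K^2}$ inputs, whereas two values never force more than $\binom K2$. For entries in $\{-1,0,1\}$ the worst case is still $2^{\Theta(K)}$ if only neighborhoods with a fixed angular margin are protected. Moreover, for three codebooks in $\mathbb Z^n$ and any $0<\delta<1/2$, it is NP-hard to tell whether $n^\delta$ inputs suffice or nothing can be pruned at all.

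## 1. Introduction

A trained neural gas consists of $K$ codebooks in $\mathbb R^n$ and a graph of neighborhoods between them [12]. Hammer and Villmann [10] ask which of the $n$ inputs can be deleted without changing this architecture. They prove that, unless P=NP, the smallest set of inputs which keeps the codebooks distinct cannot be approximated within a constant factor. They then propose greedy heuristics for several objectives. One objective is *topology preservation*: two codebooks count as neighbors if they are the closest codebooks to their midpoint, and neighbors should remain neighbors.

For distinctness alone the limits are known. Some $K-1$ inputs always suffice [4], and the best approximation ratio is logarithmic in $K$ [6]. Stronger hardness results are known for other feature selection tasks [5] and for sparse solutions of general linear systems [2]. The dimension which neighborhoods require under arbitrary embeddings is studied in [15]. We are not aware of bounds for the topological objective of [10].

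How many inputs can the topology of $K$ codebooks depend on, and how well can they be found? There are only $\binom K2$ distances, so one might expect that many inputs to suffice. This is true if inputs may be rescaled. For pruning we obtain the following answers.

- For three integer codebooks, a nearly linear approximation ratio is NP-hard to achieve, and the trivial linear ratio is essentially optimal unless FPT=W[1]. The NP-hardness persists for entries in $\{-1,0,1\}$ if $K$ is unbounded (Theorem 1).
- For integer entries bounded by $Q$, the worst case number of necessary inputs is $(KQ^2)^{(1/2+o(1))K^2}$ (Theorem 2). This is the main result.
- For entries in $\{-1,0,1\}$, protecting only neighborhoods with a fixed margin reduces the worst case to $2^{\Theta(K)}$ (Theorem 3).

The closest mathematical relatives of Theorem 2 concern threshold gates. Håstad [11] constructed gates which require very large weights. Alon and Vu [1] extended his method to ill-conditioned 0/1 matrices and indecomposable hypergraphs, and we use their matrices as a building block. Podolskii [13] used a product construction to obtain large weights for polynomial threshold gates, optimal up to a constant factor in the exponent. We need a product which retains the full strength of both factors, and we have to realize it by neighborhoods with only $o(K)$ auxiliary codebooks. These two steps yield the sharp constant $1/2$.

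## 2. The neural gas topology

Let $W=(w^1,\dots,w^K)$ be distinct codebooks in $\mathbb R^n$. For $I\subset\{1,\dots,n\}$ and $k\ne i,j$ define the *product*

$$P_I(i,j;k)=\sum_{t\in I}(w^i_t-w^k_t)(w^j_t-w^k_t).$$

We omit the index if $I$ contains all inputs. We allow $i=j$, which gives a squared distance. Every product is a fixed linear combination of the $D=\binom K2$ squared distances.

For the midpoint $x=(w^i+w^j)/2$ we have $P(i,j;k)=|x-w^k|^2-|x-w^i|^2$. Accordingly, two codebooks $w^i$ and $w^j$ are *neighbors* if $P(i,j;k)>0$ for all $k\ne i,j$. This defines the Gabriel graph [8].

A set $I$ is *admissible* if the codebooks restricted to $I$ are distinct and all neighbors remain neighbors. Denote the smallest size of an admissible set by $\mathrm{opt}(W)$. New neighborhoods are allowed to appear. Theorems 1 and 2 also hold if they are forbidden: the graphs in Theorem 1 are complete, and the upper bound in Theorem 2 preserves the sign of every product.

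We often describe an input by its *type*, the list of values which it assigns to the $K$ codebooks. Vectors with entries in $\{-1,0,1\}$ are called *ternary*. A ternary input contributes a number between $-1$ and $4$ to each product. An input with only two values contributes a nonnegative number.

## 3. Pruning bounds

**Approximation:** For two codebooks a single input suffices. For any $K$ and any constant $c$, the ratio $n/c$ can be achieved for $n\ge c$ in polynomial time: test all sets of at most $c$ inputs, and keep everything if none is admissible. Essentially nothing better is possible.

**Theorem 1** *Fix $0<\delta<1/2$.*

*(a) For three codebooks in $\mathbb Z^n$, given in binary, it is NP-hard to distinguish $\mathrm{opt}(W)\le n^\delta$ from $\mathrm{opt}(W)=n$. Unless* FPT=W[1]*, no polynomial time algorithm achieves the ratio $n/\omega(n)$ on these instances, for any computable, nondecreasing, unbounded function $\omega$.*

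*(b) For ternary codebooks, with $K$ part of the instance, it is NP-hard to distinguish $\mathrm{opt}(W)\le n^\delta$ from $\mathrm{opt}(W)\ge n^{1-\delta}$.*

**Proof:** We reduce from exact cover: given $c^1,\dots,c^r\in\{0,1\}^m$ and $2\le\kappa\le r$, do exactly $\kappa$ of the vectors sum to $(1,\dots,1)$? This problem is NP-hard [9]. It is W[1]-hard in $\kappa$ since it contains the perfect code problem [7].

For any $n\ge2(r+\kappa)$ we first construct nonzero ternary vectors $s^1,\dots,s^n$ with sum zero and the following property:

$(*)$ For a positive instance, some $2\kappa$ of them sum to zero. For a negative instance, no nonempty proper subfamily sums to zero.

Append a coordinate $1$ to each $c^i$ and put $v=(1,\dots,1,\kappa)$. An integer vector with entries of absolute value at most $p$ is a sum of $p$ ternary pieces. We tie these pieces into a *bundle* by $p-1$ new coordinates, the $l$th of which is $1$ in piece $l$, $-1$ in piece $l+1$, and $0$ in all other vectors. A zero sum subfamily contains either all pieces of a bundle or none.

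Our family consists of the $c^i$, a bundle of $\kappa$ pieces for $-v$, and a bundle of $n-r-\kappa$ pieces for $v-\sum_i c^i$. The nonempty zero sum subfamilies which avoid the second bundle are precisely the exact covers of size $\kappa$ together with the first bundle. All zero sum subfamilies which contain the second bundle are complements of zero sum subfamilies which avoid it. This proves $(*)$.

(a) Put $\sigma_t=\sum_j s^t_j(2n+1)^j$ and $\sigma(I)=\sum_{t\in I}\sigma_t$. Then $\sigma(I)=0$ iff $\sum_{t\in I}s^t=0$. In particular, $\sigma_t\neq0$. Define

$$w^1=(1,\dots,1),\qquad w^2=-w^1,\qquad w^3=2n(\sigma_1,\dots,\sigma_n).\tag{1}$$

The three products of distinct codebooks are

$$2|I|-4n\sigma(I),\qquad 2|I|+4n\sigma(I),\qquad \sum_{t\in I}(4n^2\sigma_t^2-1).$$

Hence all three pairs are neighbors, and $I$ is admissible iff $I\ne\emptyset$ and $\sigma(I)=0$. By $(*)$, $\mathrm{opt}(W)\le2\kappa$ for positive instances and $\mathrm{opt}(W)=n$ for negative ones. The choice $n=(2r+2\kappa)^{\lceil1/\delta\rceil}$ gives the first claim.

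For the second claim, let $n$ be the larger of $2(r+\kappa)$ and the first integer at which $\omega$ exceeds $2\kappa$. An algorithm with ratio $n/\omega(n)$ returns fewer than $n$ inputs iff the instance is positive. This decides exact cover in fixed parameter time.

(b) We set up strict linear inequalities in 0/1 variables. Take the family above with $2(r+\kappa)$ vectors, a variable $x_t$ for each vector, and a further variable $z$. Let $f_{-1}=0$, $f_0=1$, and $f_{l+1}=f_l+f_{l-1}$. For $l=1,\dots,g$ take $f_l$ new variables and denote their sum by $y_l$. Put $y_{-1}=0$, and let $y_0$ be the variable of one piece of the second bundle. The inequalities are

$$z\pm\sum_t x_ts^t_j>0\ \ (\text{all }j),\qquad \sum_tx_t>0,\qquad z+y_{l+1}-y_l-y_{l-1}>0\ \ (0\le l<g).$$

Their coefficients form a ternary matrix, say with $\mu$ rows and $N$ columns. Setting all variables to one is a solution. A positive instance has a solution with $2\kappa+1$ ones. For a negative instance, the first two groups force $z=1$ and all $x_t=1$. The third group then forces $y_l\ge f_l$, so all $N$ variables equal one.

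Take as codebooks the rows $a^1,\dots,a^\mu$, the vector $e=(1,\dots,1)$, and the origin. Add $\mu+2$ auxiliary input types, each in $N+1$ copies: the indicator of each single codebook other than the origin, and the indicator of $\{a^1,\dots,a^\mu\}$.

The product of $a^j$ and $e$ at the origin is the left side of the $j$th inequality, and the auxiliary inputs do not affect it. To every other product some auxiliary type contributes $1$, and none contributes a negative number. Therefore a solution with $p$ ones, together with $p+1$ copies of each auxiliary type, makes all products positive. In particular, all pairs of codebooks are neighbors, so every admissible set yields a solution.

Put $\ell=r+m+\kappa$. For a constant $c\ge1$ choose $g$ minimal with $f_g\ge\ell^c$. Then $\mu=O(\ell)$, and the number of inputs satisfies $\ell^c\le n=O(\ell^{c+1})$. Positive instances have $\mathrm{opt}(W)=O(\ell^2)$ and negative ones have $\mathrm{opt}(W)\ge\ell^c$. A sufficiently large $c$ gives the claim. □

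**Number of inputs:** We now disregard running time. For an integer $Q\ge1$ let $N_Q(K)$ be the supremum of $\mathrm{opt}(W)$ over all $n$ and all systems of $K$ distinct codebooks in $\{-Q,\dots,Q\}^n$. After restricting a system to a smallest admissible set, nothing further can be pruned. So $N_Q(K)$ is also the largest dimension in which such a system can have no admissible proper subset.

**Theorem 2** *As $K\to\infty$, uniformly in $Q\ge1$,*

$$\log N_Q(K)=\left(\tfrac12+o(1)\right)K^2\log(KQ^2).$$

**Proof of the upper bound:** We use a standard rounding argument from integer programming [14]. There are $T=(2Q+1)^K$ types. Let $y^*\in\mathbb Z^T$ list their multiplicities in $W$. Each product is a linear form in the multiplicities, with integer coefficients of absolute value at most $4Q^2$. These forms span a space of dimension at most $D$.

Consider the cone of all $y\ge0$ at which each form is $\ge0$, $=0$, or $\le0$, according to whether it is positive, zero, or negative at $y^*$. An extreme ray with support of size $s$ is determined on this support by $s-1$ independent vanishing forms, so $s\le D+1$. By Cramer's rule and Hadamard's inequality, the ray has an integer generator with entries at most $(4Q^2\sqrt D)^D$.

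By Carathéodory's theorem, $y^*=\sum_l\alpha_lz^l$ with at most $T$ such generators $z^l$ and all $\alpha_l>0$. Put

$$y=y^*-\sum_l(\lceil\alpha_l\rceil-1)z^l .$$

This vector is integral, and it is a combination of the same generators with coefficients in $(0,1]$. Hence $0\le y\le y^*$, and each form has the same sign at $y$ as at $y^*$. Keeping inputs with multiplicities $y$ is therefore admissible. We obtain

$$N_Q(K)\le(2Q+1)^K(D+1)(4Q^2\sqrt D)^D,$$

which is of the required size. □

For the lower bound we force a long sequence of input types to occur with rapidly growing multiplicities. An *amplifier* $(a,b,Z)$ consists of integer vectors $a,b$ and a linearly independent set $Z$ of integer vectors such that, for some $\rho>0$,

$$b\notin\operatorname{span}Z,\qquad a+\rho b\in\operatorname{span}Z.$$

Equivalently, $\alpha a+\beta b\in\operatorname{span}Z$ iff $\beta=\rho\alpha$. We call the rational number $\rho$ the *gain* and $|Z|$ the *rank*. A tensor product contains many copies of both factors which do not interfere with each other:

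**Lemma 1** *Let $(a,b,Z)$ and $(a',b',Z')$ be amplifiers with gains $\rho$ and $\rho'$. Enumerate the triples*

$$(a\otimes z',\,b\otimes z',\,\rho)\quad(z'\in Z'),\qquad(z\otimes a',\,z\otimes b',\,\rho')\quad(z\in Z)$$

*as $(A_l,B_l,\rho_l)$. Then $\sum_l(\alpha_lA_l+\beta_lB_l)$ lies in the span of $\{z\otimes z'\mid z\in Z,\ z'\in Z'\}$ iff $\beta_l=\rho_l\alpha_l$ for all $l$.*

**Proof:** Each $A_l+\rho_lB_l$ lies in this span, so the condition is sufficient. Conversely, choose a linear functional $\phi$ which vanishes on $Z$ and has $\phi(b)=1$. Then $\phi(a)=-\rho$. The map $\phi\otimes\mathrm{id}$ annihilates every tensor whose first factor lies in $Z$. It sends our sum to a combination of the vectors $z'$ with coefficients $\beta_l-\rho\alpha_l$, where $l$ runs over the triples of the first kind. These coefficients vanish because $Z'$ is independent. The second kind is symmetric. □

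We use the lemma twice. The first application produces one strong amplifier.

**Lemma 2** *Let $\mu\to\infty$ and $m=\mu\lceil\log\mu\rceil$. For every $Q\ge1$ there is an amplifier with entries in $\{-Q,\dots,Q\}$ such that its dimension and rank are $(1+o(1))m$, each of its vectors has coordinate sum zero, and*

$$\log\rho\ge\left(\tfrac12-o(1)\right)m\log(mQ^2).$$

*The error terms are uniform in $Q$.*

**Proof:** Alon and Vu [1] prove that there is an invertible $\mu\times\mu$ matrix with entries $0,1$ whose inverse has an entry of absolute value $\chi=\mu^{(1/2+o(1))\mu}$. Thus some unit vector $a$ is a combination of the columns in which one column has coefficient $\pm\chi$. Let $b$ be this column with the appropriate sign, and let $Z$ consist of the other columns. This is a ternary amplifier of rank $\mu-1$ and gain $\chi$.

Put $\nu=\lceil\log\mu\rceil$. In $\mathbb Z^\nu$ take $a'=e_1$, $b'=-e_\nu$, and $Z'=\{e_i-Qe_{i+1}\mid i<\nu\}$. This amplifier has rank $\nu-1$ and gain $Q^{\nu-1}$.

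Lemma 1 provides $s=\mu+\nu-2$ pairs $(A_l,B_l)$ in dimension $m$. All tensors involved have entries bounded by $Q$. Append $s-1$ coordinates, the $l$th of which is $1$ in $B_l$, $-1$ in $A_{l+1}$, and $0$ in all other vectors. Now $\sum_l(\alpha_lA_l+\beta_lB_l)$ lies in the span of the $z\otimes z'$ iff $\beta_l=\rho_l\alpha_l$ for all $l$ and $\alpha_{l+1}=\beta_l$ for $l<s$.

Consequently $A_1$ and $B_s$ form an amplifier together with a maximal independent subset of all remaining vectors, the $z\otimes z'$ included. Its dimension is $m+s-1$, its rank is at least $(\mu-1)(\nu-1)$, and its gain is

$$\prod_l\rho_l=\chi^{\nu-1}Q^{(\mu-1)(\nu-1)}.$$

These quantities are of the required size.

It remains to balance the vectors. Multiply each coordinate by an independent random sign, the same in all vectors, and put $t=\lceil m^{2/3}\rceil$. By Hoeffding's inequality, a given vector has coordinate sum outside $[-tQ,tQ]$ with probability at most $2\exp(-m^{1/3}/4)$. There are $O(m)$ vectors, so some choice of signs puts all sums into this interval.

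Append $t$ coordinates with entries bounded by $Q$ which make each sum zero. Add to $Z$ the $t-1$ differences of consecutive new unit vectors. Projection to the old coordinates shows that $Z$ is still independent and that $b\notin\operatorname{span}Z$. The old relation for $a+\rho b$ now leaves a remainder which is supported on the new coordinates and has sum zero. This remainder is spanned by the added differences, so the gain is unchanged. □

**Proof of the lower bound in Theorem 2:** Apply Lemma 2 with $\mu=\lfloor K/\log^2K\rfloor$. Let the resulting amplifier $(a,b,Z)$ have dimension $M$, rank $r$, and gain $\rho$. Then $M\sim r\sim m\sim K/\log K$. Put $g=\lfloor(K-K^{2/3})/M\rfloor$, so that $gm\sim K$.

The codebooks are $g$ *groups* of size $M$, the origin, two *twins*, and at least $K^{2/3}-3$ remaining codebooks, called *tags*. In the following description all unspecified entries are zero.

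*Block inputs.* For each pair of groups, apply Lemma 1 to two copies of $(a,b,Z)$. For every tensor $x\otimes x'$ among the $A_l$, the $B_l$, and the $(\pm z)\otimes z'$, introduce a type which equals $x$ on the first group and $x'$ on the second. The inner products between these two groups form an $M\times M$ *block*. An input of this type adds $x\otimes x'$ to this block and nothing to the block of any other pair of groups.

Altogether there are $S=2r\binom g2=O(K\log K)$ pairs of types. Renumber them as $(A_1,B_1),\dots,(A_S,B_S)$. For each $l<S$ choose a different pair of tags, which is possible since there are $\Omega(K^{4/3})$ such pairs. On the $l$th pair, give $B_l$ the entries $(1,-1)$ and $A_{l+1}$ the entries $(1,1)$. Give $A_1$ the entry $1$ on the first twin.

Take $\Lambda\rho^{l-1}$ inputs of type $A_l$ and $\Lambda\rho^l$ inputs of type $B_l$. By Lemma 1, nonnegative multiplicities of the types $(\pm z)\otimes z'$ can be chosen such that every block vanishes. All multiplicities are rational multiples of $\Lambda$, so a suitable $\Lambda>0$ makes them integers. The inner product of each chosen pair of tags vanishes, too.

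*Further inputs.* Add a single *offset* input, equal to $1$ on all codebooks except the origin. For each codebook other than the origin and the twins, add $L$ inputs which are $1$ on this codebook only. Finally, add $L$ inputs which are $1$ on both twins only. All codebooks are now distinct, and the twins differ only in the inputs of type $A_1$.

Call two codebooks $w^i,w^j$ *critical* if they lie in different groups or form a chosen pair of tags. Their product at the origin equals $1$. Their product at any other codebook is $L$ plus a number which does not depend on $L$. For large $L$, all critical pairs are therefore neighbors.

*Admissible sets.* Let $I$ be admissible, and let $y(\cdot)$ count its inputs of each type. Critical pairs have positive inner product on $I$, and the offset contributes at most $1$. By integrality, the block inputs in $I$ contribute at least $0$ to each of these inner products.

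The entries of each tensor $x\otimes x'$ sum to zero. Thus the contribution of the block inputs in $I$ to any block is a nonnegative matrix with sum zero, and it must vanish. Lemma 1 yields

$$y(B_l)=\rho\,y(A_l)\qquad(l\le S).$$

The tags yield $y(A_{l+1})\ge y(B_l)$ for $l<S$. Since the twins remain distinct, $y(A_1)\ge1$. It follows that $|I|\ge y(B_S)\ge\rho^S$, and

$$S\log\rho\ge(1-o(1))\,mg^2\cdot\tfrac12m\log(mQ^2)=\left(\tfrac12-o(1)\right)K^2\log(KQ^2).\qquad\Box$$

The treatment of ties does not matter for this theorem. If neighbors are defined by $P(i,j;k)\ge0$, the same proof works with the offset omitted.

**Neighborhoods with a margin:** The construction uses angles which are very close to right angles. Does the effect disappear if we give up such fragile neighborhoods? Call $w^i$ and $w^j$ *$\epsilon$-neighbors* if

$$P(i,j;k)\ge\epsilon\,|w^i-w^k|\,|w^j-w^k|\tag{2}$$

for all $k\ne i,j$. Call $I$ *$\epsilon$-admissible* if the codebooks remain distinct and all $\epsilon$-neighbors remain neighbors. No margin is required after pruning.

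**Theorem 3** *Fix $0<\epsilon<1$. In the worst case over $K$ ternary codebooks, a smallest $\epsilon$-admissible set has size $2^{\Theta(K)}$.*

**Proof:** For the lower bound, form $g=\lfloor K/3\rfloor$ triples of codebooks $(o^l,a^l,b^l)$. For $t=0,\dots,g+1$ take $R^t$ inputs of type $t$. On triple $l$, this type equals $(0,1,1)$ if $t=l+1$, equals $(0,1,-1)$ if $t\in\{l-1,l\}$, and is zero otherwise. The angle of triple $l$ at $o^l$ has cosine $(R^2-R-1)/(R^2+R+1)$, which is at least $\epsilon$ for large $R$.

Add $L$ copies of the indicator of each triple, and one indicator for each leftover codebook. This leaves the angles within the triples unchanged. As $L\to\infty$, every codebook outside triple $l$ sees $a^l$ and $b^l$ under an angle which tends to zero. Thus they are $\epsilon$-neighbors for large $L$. If an $\epsilon$-admissible set keeps $y_t$ inputs of type $t$, then $y_{l+1}>y_l+y_{l-1}$ for $l=1,\dots,g$. Hence $y_{g+1}=2^{\Omega(K)}$.

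For the upper bound, take a minimum spanning tree of the codebooks in Hamming distance. Let $H_1\le\dots\le H_{K-1}$ be its edge lengths. Divide the edges into consecutive *levels*, starting a new level at edge $l$ whenever $H_l\ge(8/\epsilon)\sum_{l'<l}H_{l'}$.

Discard constant inputs. Assign every other input to the first level containing an edge whose ends it separates. Assign each pair of codebooks to the highest level on its tree path. A level with $m$ edges and first edge length $F$ has the following properties:

- At most $\epsilon F/8$ inputs belong to lower levels.
- At most $F(9/\epsilon)^m$ inputs belong to this level, since each edge after the first multiplies the cumulative length by at most $1+8/\epsilon$.
- A pair of this level is not separated by inputs of higher levels. By minimality of the tree, pairs of this or a higher level have Hamming distance at least $F$.

Process the levels in increasing order. If $u$ inputs have been kept so far, keep each input of the current level independently with probability

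$$p=\min\{1,\ C(u+\log K)/(\epsilon^2F)\},$$

where $C$ is a large absolute constant.

Consider a product which satisfies (2), possibly with $i=j$, such that the current level is the lower of the levels of $\{i,k\}$ and $\{j,k\}$. Higher levels do not contribute to it. Let $h\ge F$ be the smaller Hamming distance of these two pairs. The product is at least $\epsilon h$ and has at most $h$ nonzero terms, each in $[-1,4]$. Lower levels contribute at most $\epsilon h/2$, so the current level contributes at least $\epsilon h/2$.

The kept inputs of this level therefore contribute at least $p\epsilon h/4$. This is certain if $p=1$. Otherwise, by Bernstein's inequality, it fails with probability at most $\exp(-cp\epsilon^2h)\le K^{-cC}$, where $c>0$ is absolute. The inputs kept earlier contribute at least $-u$. We have $u<p\epsilon h/4$: for $p=1$ because $u\le\epsilon F/8$, and for $p<1$ by the definition of $p$. Hence the product remains positive.

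There are at most $K^3$ products. By a union bound and Markov's inequality, some outcome keeps all products under consideration positive and selects at most $2C\epsilon^{-2}(9/\epsilon)^m(u+\log K)$ inputs. Thus $u+\log K$ grows by a factor of at most $(C'/\epsilon^3)^m$ at this level, with $C'$ absolute. In total at most $(C'/\epsilon^3)^K\log K$ inputs are kept. The products with $i=j$ ensure that the codebooks remain distinct. □

## 4. Examples

**Weights and two-valued inputs:** Suppose that inputs may be given arbitrary nonnegative weights. The vector of squared distances in $\mathbb R^D$ is a sum of one vector per input. By Carathéodory's theorem, at most $D$ weighted inputs reproduce it exactly. This is the classical argument found in [3].

If every input takes only two values, all contributions to the products are nonnegative. The same set of inputs is then admissible without weights. Moreover, pruning is then a set cover problem on at most $K^3$ products, and the greedy set cover algorithm achieves the ratio $O(\log K)$. Hence the three values in Theorems 1(b), 2, and 3 cannot be reduced to two.

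The bound $D$ is almost attained. For $K\ge4$, take the origin and $K-1$ further codebooks, with the indicator of each pair of the latter as an input. Such a pair has product $1$ at the origin and product $K-3$ at every other codebook, so it is a pair of neighbors. It ceases to be one if its input is deleted. All $\binom{K-1}2$ inputs are needed, with or without weights.

**Three codebooks:** Take (1) with $\sigma=(1,\dots,1,1-n)$. No proper subset is admissible, so the bound on the entries in Theorem 2 cannot be dropped. Now take $n$ even and $\sigma=(1,-1,\dots,1,-1)$. Two inputs suffice, but deleting any single input destroys a neighborhood. A method which deletes one input at a time and stops before the topology is damaged keeps all $n$ inputs, whichever significance measure it uses.

| Property to be preserved | Setting | Inputs needed |
|---|---|---|
| distinctness | arbitrary entries | $K-1$ |
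| neighbors | weights allowed, or two values per input | $(1/2+o(1))K^2$ |
| $\epsilon$-neighbors, $\epsilon$ fixed | entries in $\{-1,0,1\}$ | $2^{\Theta(K)}$ |
| neighbors | entries in $\{-Q,\dots,Q\}$ | $(KQ^2)^{(1/2+o(1))K^2}$ |
| neighbors | arbitrary entries, $K=3$ | unbounded |

Table 1: Worst case number of inputs which must be kept

## 5. Conclusions

We determined the worst case of topology preserving input pruning under the midpoint rule. For bounded integer entries, the number of necessary inputs is now known including the constant in the exponent. The approximation barrier, which is logarithmic for distinctness, is nearly linear for topology, already with three integer codebooks or with three values per input. Like the hardness theorem of [10], these results concern worst case codebooks and do not contradict the success of heuristics on typical data. They do give a reason to rescale the surviving inputs, since this reduces the worst case to at most $\binom K2$. It remains open how the bounds of Theorems 2 and 3 join when the margin tends to zero with $K$.
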